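# When Consensus Becomes Evidence: A Factor-Two Threshold and the Exact Price of Recertification

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk certificate for an LLM evaluator expires when the evaluator is revised. Earlier versions remain available as peers, but they may share errors with the revision, and the developer may have seen every past audit. We determine how many verified labels this situation requires. Certificates assert risk below $\alpha$, must all be correct with probability $1-\delta$ against any developer, and are priced on revisions of risk at most $R$. Zero–one loss has a sharp threshold. If $\alpha>2R$, finitely many labels certify infinitely many revisions. If $\alpha<2R$, the optimal long-run cost per revision is $\log(1/\delta)/\mathrm{kl}(\frac12,\frac{\alpha}{2R})$, up to an explicit additive term independent of $\delta$. Neither result assumes independent errors or a restricted model class. For every loss on finite alphabets, we characterize the threshold and the rate by a KL-constrained transport problem. At $(R,\alpha,\delta)=(0.06,0.08,0.05)$, the worst-case long-run price lies between 50 and 63 labels. A fresh stratified audit needs at least 792 on a previously studied instance with these parameters.

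## 1 Introduction

Between March and June 2023, GPT-4's accuracy on a fixed set of primality questions fell from 84% to 51% (Chen et al., 2024). An audit of the first version would have been a poor guide to the second. Evaluation pipelines change whenever a model, prompt, or retrieval index is replaced, so their verification costs recur.

Anonymous (2027) shows that agreement among evaluators cannot by itself establish accuracy. That paper also finds the optimal evidence rate for a stratified audit of one frozen policy and attains it with an auditor called GAVEL. Every revision opens a fresh audit epoch and pays the full price again. This leaves open what agreement is worth when the peers have themselves been audited.

**Research question.** *How much verified evidence can the consensus of earlier policies replace, when errors are arbitrarily shared and all earlier audits are public?*

The contributions are:

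1. **A threshold for label-free certification.** For zero–one loss and $R<1/2$, an infinite sequence of revisions has finite label cost exactly when $\alpha>2R$. At any fixed ratio above two, the entire sequence costs a constant multiple of one ordinary audit.
2. **The exact rate below the threshold.** Recertification has the information rate of testing a fair coin against a coin of bias $\alpha/2R$. An explicit auditor, PRECEDENT, approaches this rate.
3. **A characterization for general losses.** One transport problem gives both the threshold and the optimal constant for every finite loss matrix.

## 2 Related Work

**Sequential certification.** Controlled sensing supplies information rates for a single adaptive test (Chernoff, 1959; Garivier & Kaufmann, 2016). Xu et al. (2024), Hsu & Shekhar (2026), and Anonymous (2027) build audits from importance-weighted bets. We use such bets and the standard change-of-measure argument. Our rate differs because successive audits concern the same truth, which restricts the unsafe alternatives.

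**Disagreement and model updates.** Paired testing goes back to McNemar (1947), and unlabeled disagreement bounds to Madani et al. (2004) and Kääriäinen (2005). Feng et al. (2021) control errors over repeated approvals. The closest result is Balachandran (2026). Comparing two models with disagreement $\rho$ at tolerance $\epsilon$ costs $\widetilde\Theta(\rho^2/\epsilon^2)$ labels when $\rho\ge2\epsilon$, and none when $\rho\le\epsilon/2$. That work composes validity over many updates, but its lower bound concerns one pair. In the worst case, comparison with one incumbent is label-free only for $\alpha>3R$. Our auditor lowers this threshold to $2R$ and multiplies the worst-case rate by at least four (Section 7).

**Holdout reuse.** Reusable holdouts restrict what the developer learns about the sample (Dwork et al., 2015; Blum & Hardt, 2015). We assume no secrecy. Talwar (2026) characterizes when an exposed sample suffices to evaluate an arbitrary model. We count the additional labels needed for one-sided certificates.

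**Borrowed techniques.** Updating only after a surprise follows Hardt & Rothblum (2010). Our two update rules are a Frank–Wolfe step and an exponential-weights form of approachability (Blackwell, 1956). The constant two has relatives in randomized voting (Anshelevich & Postl, 2017) and in small summaries for $\sqrt2$-approximate farthest neighbors (Agarwal & Sharathkumar, 2010). Since Hamming distance is a squared Euclidean distance, the latter is a geometric precursor of our finiteness result. The KL duality in Appendix D is of the type used by Honda & Takemura (2010).

## 3 Problem Setup: Facts, Revisions, and Public Audits

Tasks follow a law $P$ on a countable set $\mathcal X$. An authoritative record fixes an unknown truth $f:\mathcal X\to\mathcal Y$. A policy is any map $h:\mathcal X\to\mathcal A$. The sets $\mathcal A,\mathcal Y$ are finite, the loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$ has minimum zero, and
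$$\mathrm{Risk}(h)=\mathbb E\,\ell(h(X),f(X)).$$
Zero–one loss means $\mathcal A=\mathcal Y$, $|\mathcal Y|\ge2$, and $\ell(a,y)=\mathbf 1\{a\ne y\}$. Fix $0<R<\alpha<1$ and $0<\delta<1$. We write $\mathrm{kl}$ for binary relative entropy.

**Assumption 1 (Public audit epochs).** *The pair $(P,f)$ is fixed. In epoch $t$, a developer submits a frozen policy $h_t$. The developer may know $f$ and the whole past, but not the auditor's future randomness. The auditor knows $P$ and the functions $h_1,\dots,h_t$, and buys labels $f(x)$ at tasks of its choice. An epoch ends with a certificate or a withdrawal. The developer may withdraw at any time, after which the auditor may buy finitely many more labels.*

Withdrawal covers, for example, an exhausted budget. An auditor is **$\delta$-valid** if, for every truth and developer,
$$\mathbb P\{\text{some policy with risk at least }\alpha\text{ is ever certified}\}\le\delta .$$

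As usual for power-one tests, cost is measured on safe inputs. A developer is **$R$-safe** if it never withdraws and all its policies have risk at most $R$. Let $\tau_t$ count the labels in epoch $t$, with $\tau_t=\infty$ if no certificate is issued. For $T\le\infty$, define
$$N_T=\sup_{\mathcal X,P}\ \inf_{\delta\text{-valid auditor}}\ \sup_{f,\ R\text{-safe developer}}\ \mathbb E\sum_{t\le T}\tau_t .$$
Validity never relies on the developer being safe.

## 4 Why Consensus Cannot Always Replace Labels

Suppose the truth looks like a coin flip on a fraction $2R$ of tasks. Every revision guesses there and is correct elsewhere, so its risk is about $R$. Now consider a revision that is wrong on every unaudited task in that region. Its risk is about $2R$, yet its answers have exactly the distribution of another guess.

The general form of this disguise is as follows. For $z\in(0,\infty]$, a **$z$-cell** consists of a distribution $\mu$ on $\mathcal A$ and distributions $\nu,(q_a)_{a\in\mathcal A}$ on $\mathcal Y$ such that
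$$\sum_a\mu(a)q_a=\nu,\qquad \mathrm{KL}(\nu\|q_a)\le z\quad\text{for all }a. \tag{1}$$
Its ordinary and disguised risks are
$$r=\sum_{a,y}\mu(a)\nu(y)\ell(a,y),\qquad u=\sum_{a,y}\mu(a)q_a(y)\ell(a,y).$$
The first constraint hides the disguise from unlabeled comparisons. The second limits the evidence in each new label. For a finite mixture of cells, $r$ and $u$ denote weighted averages.

**Theorem 1 (Disguise lower bound).** *If $z<\infty$ and some mixture of $z$-cells has $r<R$ and $u>\alpha$, then $N_T\ge T\log(1/\delta)/z$ for every finite $T$.*

The proof is in Appendix A. Section 6 shows that these disguises determine the long-run cost exactly.

## 5 PRECEDENT: Auditing Against a Certified Consensus

Consider zero–one loss. Identify $h$ with the indicator $h(x,y)=\mathbf 1\{h(x)=y\}$, and likewise $f$. Put $\langle\phi\rangle=\frac12\mathbb E\sum_y\phi(X,y)$, so that $\mathrm{Risk}(h)=\langle|h-f|\rangle$. A **consensus** $p$ is a convex combination of policies, called its members. Their average risk is $\langle|p-f|\rangle$.

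Choose $\gamma\in(0,1]$ with $(1+\gamma)R<\alpha$, and set
$$\varepsilon=\frac{\alpha-(1+\gamma)R}{4},\quad R_1=R+\varepsilon,\quad \kappa=\sum_{i\ge1}\frac{2\gamma^{2i-1}}{4i^2-1},\quad \eta=\frac{\kappa\varepsilon}{8R_1}.$$
Here $0<\kappa\le1$, with $\kappa=1$ when $\gamma=1$. The auditor's reference is the soft majority $s=\sigma(p)$, applied coordinatewise, where
$$\sigma(p)=\operatorname{clip}_{[0,1]}\Big(\tfrac12+\tfrac{1+\kappa}{\kappa}\big(p-\tfrac12\big)\Big).$$
Define the reference risk, the disagreement, and the novelty of $h$ by
$$B=\langle|s-f|\rangle,\qquad D=\langle|h-s|\rangle,\qquad g(h)=\langle(h-p)(1-2s)\rangle .$$
Novelty is the amount by which $h$ disagrees with $s$ more than the average member does. Only $B$ depends on labels.

The triangle inequality gives $\mathrm{Risk}(h)\le D+B$. The next result controls this bound for all but finitely many safe revisions.

**Proposition 1 (Consensus inequality and finite novelty).** *For every $f$, $p$, and $h$,*
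$$D+\kappa B\le(1+\kappa)\langle|p-f|\rangle+g(h). \tag{2}$$
*Start from a policy of risk at most $R_1$. Any sequence of updates $p\leftarrow(1-\eta)p+\eta h$, each with $\mathrm{Risk}(h)\le R_1$ and $g(h)>\varepsilon$, has length at most $16R_1^2/(\kappa\varepsilon^2)$.*

PRECEDENT handles a submission $h$ as follows. Appendix B specifies its tests and estimates.

1. **First submission, or $g(h)>\varepsilon$.** Test the stronger claim $\mathrm{Risk}(h)<R_1$ on tasks drawn from $P$. On acceptance, update $p$ (initially set $p=h$). If $\gamma<1$, also obtain an upper estimate $\bar B$ of the new reference risk. Certify $h$.
2. **Otherwise, if $\gamma=1$,** certify without labels.
3. **Otherwise,** certify without labels if $D+\bar B<\alpha$. Failing that, repeatedly draw $(x,y)$ with probability proportional to $P(x)|h-s|(x,y)$ and buy $f(x)$. Set $Z=1$ if $h(x,y)=f(x,y)$, and $Z=-1$ if not. Test $\mathrm{Risk}(h)<\alpha$ by multiplying the factors
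$$F=\frac{1+\gamma Z}{1+\gamma m},\qquad m=\frac{\bar B-\alpha}{D}. \tag{3}$$

A policy joins the consensus only after passing a test, which protects the reference from unsafe submissions.

## 6 The Information Price of Recertification

**Theorem 2 (Factor-two threshold and exact rate).** *Consider zero–one loss with $R<1/2$.*

*(a) If $\alpha<2R$, let*
$$C=\mathrm{kl}\Big(\frac12,\frac{\alpha}{2R}\Big)=\frac12\log\frac{R^2}{\alpha(2R-\alpha)}.$$
*Then $N_T\ge T\log(1/\delta)/C$ for every $T$, and*
$$\limsup_{T\to\infty}\frac{N_T}{T}\le\frac1C\Big(\log\frac1\delta+\log\frac{\alpha}{2R-\alpha}\Big).$$

*(b) If $\alpha=2R$, then $N_\infty=\infty$.*

*(c) If $\Delta=\alpha-2R>0$, then for a universal constant $K$,*
$$\frac{1-\alpha}{\Delta}\log\frac1\delta\ \le\ N_\infty\ \le\ K\min\Big\{\frac{\alpha^3}{\Delta^4},\ \frac1\Delta+\Big(\frac\alpha\Delta\Big)^{10}\Big\}\log\frac2\delta .$$

The bounds in (a) depend on $R$ and $\alpha$ only through their ratio, so rare errors are no more expensive to certify than common ones. In (c), fix any ratio above two and $\delta\le1/2$. For all small enough $R$, the lifetime cost is $\Theta(\log(1/\delta)/(\alpha-2R))$ with universal constants.

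For a general loss, define
$$\Psi_z(R)=\max\{u:\text{mixtures of }z\text{-cells with }r\le R\},\qquad C_\ell=\sup\{z:\Psi_z(R)<\alpha\}.$$
The maximum exists because lower semicontinuity of KL makes the set of cells compact. Anonymous (2027) solves the single-audit game by giving every stratum the same KL radius. The program above adds the marginal constraint in (1).

**Theorem 3 (Transport characterization).** *Fix $\ell$, $R$, and $\alpha$.*

*(a) If $\alpha>\Psi_\infty(R)$, then $N_\infty=O(\log(2/\delta))$.*

*(b) If $\alpha<\Psi_\infty(R)$, then $0<C_\ell<\infty$ and $N_T\ge T\log(1/\delta)/C_\ell$ for every $T$. Moreover,*
$$\lim_{\delta\downarrow0}\ \limsup_{T\to\infty}\frac{N_T}{T\log(1/\delta)}=\frac1{C_\ell}.$$

**Corollary 1 (Critical ratios).** *Let $\chi=\sup u/r$ over $\infty$-cells with $r>0$. Lifetime cost is finite when $\alpha/R>\chi$. At a fixed ratio in $(1,\chi)$ and small enough $R$, cost grows linearly in $T$. In particular:*

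- *Squared error on a finite grading scale has $\chi=2$.*
- *Binary decisions with error costs $c_0,c_1>0$ have $\chi=1+\dfrac{c_0+c_1}{2\sqrt{c_0c_1}}$.*
- *Every metric loss has $\chi\le3$, and no smaller constant covers all metrics.*

Appendices A and C prove Theorem 2. Appendix D proves the other two statements.

## 7 Calculations: Fresh, Paired, and Consensus Audits

**Fresh stratified audits.** For stratum risks $r_k$ with mean $R$, define $q_k$ by $1-q_k=(1-r_k)(1-\alpha)/(1-R)$. This vector is unsafe and satisfies $\mathrm{kl}(r_k,q_k)\le(\alpha-R)/(1-\alpha)$. The Chernoff rate of Anonymous (2027) is therefore at most this value, whatever the stratification. It vanishes as $R\to0$ at a fixed ratio, whereas $C$ stays constant.

**Paired audits.** Suppose an incumbent has known risk $R$, and a revision of risk $R$ makes disjoint errors. Write $\gamma_0=\alpha/R-1$. A test on their disagreements must separate bias $1/2$ from $1/2+\gamma_0/4$. Its rate is $-\frac12\log(1-\gamma_0^2/4)$, which is at most $C/4$ for $\alpha<2R$ and remains finite until $\alpha=3R$.

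**Table 1: Labels per revision at $R=0.06$, $\delta=0.05$.** GAVEL entries are the simulated means reported for its canonical law. Paired entries are $\log(1/\delta)$ divided by the rate above. The last column evaluates Theorem 2 and amortizes start-up costs.

| $\alpha$ | GAVEL | Paired, disjoint errors | Optimal long-run cost |
|---|---|---|---|
| 0.07 | 3623.7 | 859.8 | 212.6 to 236.6 |
| 0.08 | 977.3 | 212.7 | 50.8 to 62.7 |
| 0.10 | 346.1 | 50.9 | 10.1 to 15.7 |
| 0.13 | not reported | 14.4 | 0 |

## 8 Discussion and Limitations

**Start-up cost.** The sharp constants concern long horizons. Building the consensus costs a polynomial in $1/\varepsilon$, so a fresh audit can be cheaper for a few revisions. This paper reports no experiments.

**Scope of the guarantee.** Tasks and facts must stay fixed, members must remain executable, and unlabeled expectations are treated as exact. The auditor takes $R$ as a design parameter. The lower bounds are worst-case and use the developer's knowledge of which tasks were audited.

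**The critical window.** We do not determine the growth of $N_T$ at $\alpha=\Psi_\infty(R)$. The bounds in Theorem 2(c) also separate when $\Delta\to0$ at fixed $\alpha$.

## 9 Conclusion

The consensus of audited policies has an exact value in verified labels, even under shared errors and public audits. For zero–one loss, it eventually replaces labels when the certified risk exceeds twice the attained risk. Below that boundary, it reduces each audit to a coin test whose difficulty depends only on the ratio of the two risks.

## A Proofs of the Lower Bounds

### A.1 Proof of Theorem 1

**Step 1. Construct the safe experiment.** Let $P$ be uniform on $d$ tasks. Divide them into one block per cell, with proportions converging to the mixture weights as $d\to\infty$. Under $\mathbb P_0$, draw all $f(x)$ and $h_t(x)$ independently from the block's $\nu$ and $\mu$, respectively. Since $r<R$, all $T$ policies have risk at most $R$ with probability $1-o(1)$.

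We may assume $N_T<\infty$. Fix $K>N_T$ and, for each $d$, a valid auditor of cost at most $K$. Halt it if it requests more than $n$ labels in total. In this appendix, $\tau_t$ counts the labels obtained by the halted auditor, and $o(1)$ refers to $d\to\infty$ with $n,T$ fixed. Conditioning on the truth and policies and applying Markov's inequality gives
$$\sum_{t\le T}\mathbb E_0\tau_t\le K+o(1),\qquad \mathbb P_0(h_t\text{ certified})\ge1-K/n-o(1). \tag{4}$$

**Step 2. Disguise one revision.** Let $\mathbb P_t$ agree with $\mathbb P_0$ before epoch $t$. On tasks already queried, draw $h_t(x)$ from $\mu$. On the others, independently set $h_t(x)=a$ with probability $\mu(a)q_a(f(x))/\nu(f(x))$. These probabilities sum to one by (1).

At most $n$ tasks were queried, so $\mathrm{Risk}(h_t)\to u>\alpha$ in probability. Validity gives $\mathbb P_t(h_t\text{ certified})\le\delta+o(1)$.

**Step 3. Compare the auditor's views.** Given its view before epoch $t$, the unqueried labels are independent with laws $\nu$. Hence the entire function $h_t$ has the same conditional law in both experiments. After $h_t$ is revealed, the unqueried labels remain independent, with laws $\nu$ under $\mathbb P_0$ and $q_{h_t(x)}$ under $\mathbb P_t$.

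Each query in epoch $t$ thus contributes at most $z$ to the relative entropy of the views. For large $n$, the chain rule and data processing yield
$$z\,\mathbb E_0\tau_t\ge\mathrm{kl}\big(1-K/n-o(1),\ \delta+o(1)\big).$$
Sum over $t$. Then let $d\to\infty$, $n\to\infty$, and $K\downarrow N_T$, in that order. □

### A.2 Lower bounds in Theorem 2

**Part (a).** Fix $\theta\in(\alpha/2R,1)$. Let $\mu=\nu$ be uniform on two labels $0,1$, with $q_a(1-a)=\theta$ and $q_a(a)=1-\theta$. Set $q_a=\nu$ for any other output. This cell has $z=\mathrm{kl}(1/2,\theta)$, $r=1/2$, and $u=\theta$. Give it weight $\omega\in(\alpha/\theta,2R)$. Put the remaining weight on the cell in which output and label are both $0$. Apply Theorem 1 and let $\theta\downarrow\alpha/2R$.

**Parts (b) and (c).** Suppose $N_\infty<K<\infty$. Use the same two blocks with any $\omega<2R$, and choose $\beta\in(0,1)$ with $\omega+(1-\omega)\beta>\alpha$. By (4), some $t\le T$ has $\mathbb E_0\tau_t\le K/T+o(1)$. The event $E$ that $h_t$ is certified with $\tau_t=0$ therefore satisfies
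$$\mathbb P_0(E^c)\le K/n+K/T+o(1).$$

Define $\mathbb P'$ by two changes. Labels in the second block are independent Bernoulli$(\beta)$, while all policies still output $0$ there. In the first block, $h_t=1-f$ on unqueried tasks. Then $h_t$ is unsafe with probability $1-o(1)$.

As in Step 3, revealing $h_t$ does not distinguish the experiments. On $\mathbb P_0$-possible views in $E$, the likelihood ratio is thus $(1-\beta)^Q$, where $Q$ counts the distinct second-block queries through epoch $t$. By Jensen's inequality and (4),
$$\delta+o(1)\ge\mathbb P'(E)\ge\mathbb E_0[(1-\beta)^Q\mathbf 1_E]\ge(1-\beta)^{K+o(1)}-\mathbb P_0(E^c).$$
Let $d\to\infty$ and then $n,T\to\infty$. Next let $\omega\uparrow2R$ and $1-\beta\to(1-\alpha)/(1-2R)$. We obtain
$$K\log\frac{1-2R}{1-\alpha}\ge\log\frac1\delta .$$
This is impossible at $\alpha=2R$. For $\alpha>2R$, the logarithm on the left is at most $\Delta/(1-\alpha)$, which gives the stated bound. □

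## B Tests, Estimates, and the Lifetime Error Budget

**Sequential tests.** A test of level $\delta'$ multiplies fresh i.i.d. positive factors $F$ and accepts when their product reaches $1/\delta'$. If $\mathbb EF\le1$, Ville's inequality bounds its acceptance probability by $\delta'$. If $\mathbb E\log F\ge z>0$ and $\log F\le b$, Wald's identity at $\tau\wedge n$, followed by $n\to\infty$, gives
$$\mathbb E\tau\le\frac{\log(1/\delta')+b}{z}. \tag{5}$$

**Pooled tests.** Let $\phi(X,f(X))\in[0,1]$ and $0<r<a<1$. The pooled test of the claim $\mathbb E\phi<a$, tuned to $r$, samples from $P$ and uses
$$F=\frac ra\,\phi+\frac{1-r}{1-a}(1-\phi).$$
If the claim is false, $\mathbb EF\le1$. If $\mathbb E\phi\le r$, concavity of the logarithm gives (5) with
$$z=\mathrm{kl}(r,a)\ge\frac{(a-r)^2}{2a},\qquad b=\log\frac{1-r}{1-a}.$$
Tests of policy risk are tuned to $R$.

**Guarded tests.** Fix $\xi\le1/4$ with $1/\xi$ an integer. To guard a test of $\mathrm{Risk}(h)<\alpha$, run it at level $(1-\xi)\delta'$. After every $1/\xi$ labels, give one fresh label to a pooled test of level $\xi\delta'$. Accept when either test accepts. The combined level is $\delta'$, and the cost is at most
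$$\min\{(1+\xi)\tau_{\rm main},\ (1+1/\xi)\tau_{\rm pool}\}. \tag{6}$$
The test (3) is always guarded. If $D=0$, only its pooled component runs.

**Estimates.** Fix $0<\zeta\le\xi\delta$. An estimate $\bar v$ of a mean $v$ is *accurate* if $v\le\bar v\le v+\varepsilon$. Use a fresh sample mean plus $\varepsilon/2$. For a variable with range of length $J\ge\varepsilon$, Hoeffding's inequality makes the $i$-th estimate accurate with conditional probability at least $1-\zeta2^{-i}$, using
$$O\big((J/\varepsilon)^2(i+\log(1/\zeta))\big) \tag{7}$$
labels.

**Error budget.** A test started after $j$ withdrawals has level $\delta_j$, where $\delta_0=(1-2\xi)\delta$ and $\delta_j=\xi\delta2^{-j}$ for $j\ge1$. It runs until acceptance or withdrawal. Estimates and updates that are due are always completed.

**Lemma 1.** *Suppose each test has its stated level whenever all earlier estimates are accurate. With probability at least $1-\delta$, every estimate is accurate and every accepted claim is true.*

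*Proof.* For each $j$, consider the first test of a false claim that starts after exactly $j$ withdrawals and with all earlier estimates accurate. It accepts with probability at most $\delta_j$. If it does not accept, no other test starts before the next withdrawal. The total failure probability is therefore at most $\zeta+\sum_j\delta_j\le\delta$. □

Against a safe developer every test has level $\delta_0$, so lifetime validity introduces no $\log T$ factor.

## C Proofs for Zero–One Loss

### C.1 Proof of Proposition 1

**Step 1. Prove a scalar inequality.** For $p\in[0,1]$, $s=\sigma(p)$, and $f\in\{0,1\}$, we claim
$$s+p(1-2s)+\kappa|s-f|\le(1+\kappa)|p-f|. \tag{8}$$
Both sides are invariant under $(p,s,f)\mapsto(1-p,1-s,1-f)$, so take $f=0$. The claim becomes $s(1+\kappa-2p)\le\kappa p$, which is immediate when $s=0$. On the linear part of $\sigma$, substitution gives
$$\kappa p-s(1+\kappa-2p)=\frac{1+\kappa}{2\kappa}(2p-1)^2\ge0 .$$
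Beyond its upper endpoint, $s=1$ and the left side of this display increases with $p$. This proves (8).

For $h\in\{0,1\}$ we have $|h-s|=s+p(1-2s)+(h-p)(1-2s)$. Applying $\langle\cdot\rangle$ to (8) now gives (2).

**Step 2. Count the updates.** Put $G(p)=\int_0^p(1-2\sigma(v))\,dv$. This function is symmetric about $1/2$, satisfies $0\le G(p)\le\min(p,1-p)$, and has a $(4/\kappa)$-Lipschitz derivative. In particular,
$$0\le\langle G(p)\rangle\le\langle|p-f|\rangle\le R_1 .$$
Also $\langle(h-p)^2\rangle\le\langle|h-p|\rangle\le2R_1$. By Taylor's inequality, each update increases $\langle G(p)\rangle$ by at least
$$\eta g(h)-\frac{2\eta^2}{\kappa}\langle(h-p)^2\rangle\ge\eta\varepsilon-\frac{4\eta^2R_1}{\kappa}=\frac{\kappa\varepsilon^2}{16R_1}.$$
The bound follows. □

Write $M=1+16R_1^2/(\kappa\varepsilon^2)$ for the resulting bound on the number of members.

### C.2 Upper bound in Theorem 2(a)

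Run PRECEDENT with $0<\gamma<\alpha/R-1$, and put $C_\gamma=-\frac12\log(1-\gamma^2)$.

**Step 1. Check validity.** Pointwise, $|s-f|-|h-f|=Z|h-s|$. Hence
$$D\,\mathbb EZ=B-\mathrm{Risk}(h). \tag{9}$$
If $B\le\bar B$ and $\mathrm{Risk}(h)\ge\alpha$, then $\mathbb EZ\le m$, so $\mathbb EF\le1$. The test runs only when $m\ge-1$, which gives $0<F\le(1+\gamma)/(1-\gamma)$. The other certificates are justified by $R_1<\alpha$ or by $\mathrm{Risk}(h)\le D+\bar B$. Lemma 1 proves validity.

**Step 2. Bound the evidence rate.** Suppose the developer is safe, $\bar B$ is accurate, and $g(h)\le\varepsilon$. If $D=0$, then $\bar B\le R+\varepsilon<\alpha$ and no labels are used. It remains to consider epochs in which (3) runs.

Comparing power series gives $(1-\gamma^2)\operatorname{artanh}\gamma=\gamma(1-\kappa\gamma)$. Moreover,
$$\log(1+\gamma Z)=-C_\gamma+Z\operatorname{artanh}\gamma,\qquad \log(1+\gamma m)\le-2C_\gamma+\frac{\gamma(m+\gamma)}{1-\gamma^2}.$$
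The inequality is the tangent bound for the logarithm at $1-\gamma^2$. Subtracting,
$$\mathbb E\log F\ge C_\gamma+\frac{\gamma}{1-\gamma^2}\big\{(1-\kappa\gamma)\mathbb EZ-m-\gamma\big\}.$$
By (9), $D$ times the expression in braces equals
$$\alpha-(1-\kappa\gamma)\mathrm{Risk}(h)-(\bar B-B)-\gamma(D+\kappa B).$$
Inequality (2) gives $D+\kappa B\le(1+\kappa)R+3\varepsilon$. The last display is therefore at least $\alpha-(1+\gamma)R-4\varepsilon=0$. Thus $\mathbb E\log F\ge C_\gamma$.

**Step 3. Sum the costs.** At most $M$ epochs use the first branch of PRECEDENT, and their total expected cost is bounded independently of $T$. In any other epoch, $\bar B$ is inaccurate with probability at most $\zeta$. Equations (5) and (6) give
$$\limsup_{T\to\infty}\frac{N_T}{T}\le\frac{1+\xi}{C_\gamma}\Big(\log\frac1{(1-\xi)\delta_0}+\log\frac{1+\gamma}{1-\gamma}\Big)+\zeta(1+1/\xi)\,n_{\rm pool}.$$
Here $n_{\rm pool}$ bounds the expected pooled cost and does not depend on $\zeta$. Let $\zeta\downarrow0$, then $\xi\downarrow0$, then $\gamma\uparrow\alpha/R-1$. □

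### C.3 Upper bounds in Theorem 2(c)

Take $\gamma=\kappa=1$ and $\xi=1/4$. Then $\varepsilon=\Delta/4$, $R_1<\alpha/2$, and $M=O(\alpha^2/\Delta^2)$.

**Step 1. Analyze PRECEDENT.** On the event of Lemma 1, every label-free certificate satisfies
$$\mathrm{Risk}(h)\le D+B\le2R_1+\varepsilon<\alpha .$$
A safe developer triggers at most $M$ pooled tests, each of expected cost $O(\alpha\Delta^{-2}\log(2/\delta))$. This proves the first bound. Let $K_0=O(\alpha^3\Delta^{-4}\log(2/\delta))$ be an integer bounding the expected cost at confidence $\delta/2$.

**Step 2. Isolate the shared errors.** The second auditor also uses confidence $\delta/2$, with $\zeta=\delta(\Delta/\alpha)^3/8$. It starts from $p=h_1$ and omits admission tests. On receiving $h$, it repeats the update until $g(h)\le\varepsilon$. This loop ends because $p$ converges to $h$.

Let $U$ be the set of tasks on which all members agree. Let $\beta$ be the probability that $X\in U$ and their common answer is wrong. The set $U$ only shrinks, so $\beta$ never increases. Define
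$$S=\big\langle\mathbf 1_{U^c}\,[\,s+p(1-2s)+|s-f|\,]\big\rangle .$$
Then $\mathrm{Risk}(h)\le D+B=g(h)+\beta+S$.

If $p$ is new or has changed, obtain an estimate $\bar S$ by sampling within $U^c$, taking $\bar S=0$ if that set is null. Put $v=\alpha-\varepsilon-\bar S$. Certify at once if an earlier accepted claim implies $\beta<v$. Otherwise run the pooled test of $\beta<3v/4$, tuned to $v/2$, and certify on acceptance. On the event of Lemma 1, each certificate is correct.

If $v\le0$, or once $K_0$ labels have been spent, switch permanently to a fresh copy of the first auditor. The combined procedure is $\delta$-valid.

**Step 3. Bound the estimation cost.** For a safe developer there are at most $M$ members. Some member errs on each task in $U^c$, so $P(U^c)\le MR$. By (8), each task contributes at most $2$ to the integrand of $S$. Applying (7) with $J=2MR_1$, all estimates together cost
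$$O\big(M(MR_1/\varepsilon)^2(M+\log(1/\zeta))\big)=O\big((\alpha/\Delta)^{10}\log(2/\delta)\big).$$

**Step 4. Bound the testing cost.** Inequality (8) also gives $S\le2(R-\beta)$. While estimates are accurate,
$$v\ge\Delta/2+2\beta .$$
Thus $\beta\le v/2$, and each test has expected cost $O(v^{-1}\log(2/\delta))$. Each tested value of $v$ is less than $3/4$ of the previous one and at least $\Delta/2$. The sum of their reciprocals is at most $8/\Delta$.

Let $L$ be the number of labels spent before switching, with $L=K_0$ whenever a switch occurs. Then
$$\mathbb EL\le O\big((\Delta^{-1}+(\alpha/\Delta)^{10})\log(2/\delta)\big)+\zeta K_0,$$
and $\zeta K_0=O(\Delta^{-1}\log(2/\delta))$. The expected cost after switching is at most $K_0\,\mathbb P(\text{switch})\le\mathbb EL$. This proves the second bound. □

## D Proofs for General Losses

### D.1 Lower bound in Theorem 3(b)

Pinsker's inequality gives $\Psi_z(R)\le R+\sqrt{z/2}$, so $C_\ell>0$. Next take a mixture with $r\le R$ and $u>\alpha$. Replacing $q_a$ by $(1-t)q_a+t\nu$ for small $t>0$ keeps $u>\alpha$ and bounds every divergence by $\log(1/t)$. Hence $C_\ell<\infty$.

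Fix $C_\ell<z'<z<\infty$. Some mixture of $z'$-cells has $r\le R$ and $u\ge\alpha$. Set $q_a=\nu$ whenever $\mu(a)=0$. By (1), each $q_a$ then has the same support as $\nu$.

For small $t>0$, replacing $q_a$ by $q_a+t(q_a-\nu)$ produces $z$-cells and increases $u$ by $t(u-r)>0$. Mixing in a sufficiently small zero-loss cell gives $r<R$ and $u>\alpha$. Apply Theorem 1 and let $z\downarrow C_\ell$. □

### D.2 Dual designs

Fix $z\in(0,\infty]$ with $\Psi:=\Psi_z(R)<\alpha$, and now put $\varepsilon=(\alpha-\Psi)/4$. The function $\Psi_z$ is concave and nondecreasing on $[0,\infty)$. It has a supergradient $\lambda\ge0$ at $R$, so every $z$-cell satisfies
$$u\le\Psi+\lambda(r-R). \tag{10}$$

A **design** consists of real numbers $b(y)$ and $m_a$ with
$$e(a,y):=m_a+b(y)-\ell(a,y)\ge0 .$$
For finite $z$ it also includes weights $w_a>0$, and we require $e>0$. Define
$$V(a,y)=m_a+b(y)-w_a\Big(1-z+\log\frac{e(a,y)}{w_a}\Big),$$
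omitting the last term when $z=\infty$. Finally, put
$$\Lambda(a,y)=V(a,y)-\lambda(\ell(a,y)-R)-\Psi-\varepsilon .$$

**Lemma 2.** *There is a finite family of designs such that, for each distribution $\nu$ on $\mathcal Y$, some design in the family satisfies $\sum_y\nu(y)\Lambda(a,y)<0$ for all $a$.*

*Proof.* **Step 1. Dualize the marginal constraint.** Fix $\nu$ and write $\ell(a,\nu)=\sum_y\nu(y)\ell(a,y)$. The joint laws $Q(a,y)=\mu(a)q_a(y)$ with $\mathrm{KL}(\nu\|q_a)\le z$ for all $a$ form a compact convex set. Consider the bi-affine function
$$(Q,b)\mapsto\sum_{a,y}Q(a,y)\big[\ell(a,y)-b(y)-\lambda(\ell(a,\nu)-R)\big]+\nu\cdot b .$$
Its infimum over $b$ is $-\infty$ unless $Q$ has label marginal $\nu$. In that case it is at most $\Psi$ by (10). The minimax theorem supplies $b$ whose maximum over $Q$ is below $\Psi+\varepsilon/2$. Taking $\mu$ to be a point mass gives, for each $a$,
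$$O_a+\nu\cdot b-\lambda(\ell(a,\nu)-R)<\Psi+\varepsilon/2, \tag{11}$$
where $v_a=\ell(a,\cdot)-b$ and $O_a=\max\{q\cdot v_a:\mathrm{KL}(\nu\|q)\le z\}$. For $z=\infty$, the choice $m_a=O_a=\max_yv_a(y)$ gives the required design.

**Step 2. Dualize the KL constraint.** Let $z<\infty$ and suppress $a$. The point $q=\nu$ is strictly feasible, so Lagrange duality applies. Increasing the multiplier slightly if it is zero, we obtain $w>0$ with
$$q\cdot v-w(\mathrm{KL}(\nu\|q)-z)<O+\varepsilon/2\quad\text{for all }q.$$
Let $m$ be the least number $m\ge\max v$ for which the values $q(y)=w\nu(y)/(m-v(y))$ on the support of $\nu$ are finite and sum to at most one. If mass remains, then $m=\max v$ is attained outside that support, and we place the remaining mass there.

In either case $q\cdot v=m-w$ and $\mathrm{KL}(\nu\|q)=\sum_y\nu(y)\log\frac{m-v(y)}{w}$. Therefore
$$m-w\Big(1-z+\sum_y\nu(y)\log\frac{m-v(y)}{w}\Big)<O+\varepsilon/2 .$$
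A small increase in $m$ preserves this inequality and makes $e=m-v$ positive. Combining it with (11) gives the required design.

**Step 3. Pass to a finite family.** Each design works on an open set of distributions $\nu$, and the simplex is compact. □

### D.3 Upper bounds in Theorem 3

Take $z=\infty$ for part (a) and $0<z<C_\ell$ for part (b). Set $\zeta=\xi\delta$. Let $J$ bound $|\Lambda|$ over the family in Lemma 2, and now put $\eta=\varepsilon/J^2$.

**Step 1. Define the auditor.** Maintain a distribution $\nu_x$ on labels for each task, initially uniform. At task $x$, use the first design that works for $\nu_x$. Below, $m,w,b,e,V$ are evaluated in the design of $X$ at $(h(X),f(X))$. The means $\mathbb Em$ and $W=\mathbb Ew$ require no labels.

At the start, estimate $B=\mathbb Eb$ by $\bar B$. For each submission, compute $S=\mathbb Em+\bar B-\alpha$. If $\bar B$ is accurate and $h$ is unsafe, then
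$$0\le\mathbb Ee=\mathbb Em+B-\mathrm{Risk}(h)\le S, \tag{12}$$
and the first inequality is strict for finite $z$. Proceed as follows.

- If $S<0$, or if $S=0$ and $z<\infty$, accept without labels.
- Otherwise, for $z=\infty$, run the pooled test of $\mathrm{Risk}(h)<\alpha$.
- Otherwise, run a guarded test that samples $x$ with probability $P(x)w/W$ and uses $F=(e/w)(W/S)$. This factor has mean $\mathbb Ee/S$.

An accepted policy is certified, possibly after an *inspection*. For $z=\infty$, inspect whenever a test was needed. For finite $z$, inspect epoch $t$ independently with probability $t^{-2/3}$. An inspection estimates $\mathbb EV$. If that estimate is at least $\Psi+3\varepsilon$, it updates
$$\nu_x(y)\ \propto\ \nu_x(y)\exp\{\eta\Lambda_x(h(x),y)\}\qquad\text{for every }x,$$
where $\Lambda_x$ belongs to the design of $x$. It then estimates $B$ again, whether or not it updated. Validity follows from (12) and Lemma 1.

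**Step 2. Bound the cost of ordinary epochs.** Assume from now on that the developer is safe. Call an epoch *slow* if its $\bar B$ is inaccurate or $\mathbb EV\ge\Psi+3\varepsilon$. In every other epoch,
$$\mathbb EV+\bar B-B<\alpha. \tag{13}$$
For $z=\infty$ this says $S<0$, so the epoch is free. For finite $z$, the inequality $\log(S/W)\le S/W-1$ bounds the mean log factor below by
$$\frac{\mathbb E[w\log(e/w)]-S+W}{W}=z+\frac{\alpha-\mathbb EV-(\bar B-B)}{W}>z .$$
The design family is finite, so $\log F$ exceeds its mean by at most a constant. By (5) and (6), the expected testing cost is at most
$$(1+\xi)\frac{\log(1/\delta)}{z}+O(1), \tag{14}$$
with a constant independent of $\delta$ and $t$.

**Step 3. Count inspected slow epochs.** Let $\Phi=\mathbb E\log(1/\nu_X(f(X)))$. It is nonnegative and starts at $\log|\mathcal Y|$. By Lemma 2 and Hoeffding's lemma, the logarithm of each normalizer is at most $\eta^2J^2/2$. Since $\mathrm{Risk}(h)\le R$, an update changes $\Phi$ by at most
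$$-\eta(\mathbb EV-\Psi-\varepsilon)+\eta^2J^2/2 .$$
An update triggered by an accurate estimate has $\mathbb EV\ge\Psi+2\varepsilon$, so it lowers $\Phi$ by at least $\varepsilon^2/(2J^2)$. Any update raises $\Phi$ by at most $2\eta J$.

Let $I$ be the index of the last inaccurate estimate, or zero if there is none. Then $\mathbb P(I\ge i)\le2^{1-i}$. After the first $I$ inspections, all estimates in use are accurate. From then on, every inspected slow epoch triggers an update, and every update lowers $\Phi$ as above. The number $H$ of inspected slow epochs is therefore $O(1+I)$, and $\mathbb EH^2=O(1)$.

**Step 4. Sum the costs.** For $z=\infty$, every tested epoch is slow and inspected. There are at most $H$ tests and $2H+1$ estimates. By (5) and (7), their total expected cost is $O(\log(2/\delta))$. This proves (a).

For finite $z$, slowness is determined before the inspection coin is tossed. Hence
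$$\sum_{t\le T}\mathbb P(t\text{ is slow})\le T^{2/3}\,\mathbb EH .$$
By (6), each slow epoch has bounded expected testing cost. The number of inspections through epoch $T$ has second moment $O(T^{2/3})$, so (7) bounds the expected estimation cost by $O(T^{2/3})$ at fixed $\delta$.

Thus (14) bounds $\limsup_TN_T/T$. Divide by $\log(1/\delta)$ and let $\delta\downarrow0$, then $\xi\downarrow0$ and $z\uparrow C_\ell$. Together with Appendix D.1, this proves (b). □

### D.4 Proof of Corollary 1

An $\infty$-cell is an arbitrary coupling $(A,Y)$ of $\mu$ and $\nu$. If $r=0$, then $u=0$. Hence $\Psi_\infty(R)\le\chi R$. Conversely, mixing a cell with a zero-loss cell gives $\Psi_\infty(R)\ge(u/r)R$ whenever $R\le r$. Theorem 3 now gives both cost assertions.

**Squared error.** We have $u-r=-2\operatorname{Cov}(A,Y)\le\operatorname{Var}A+\operatorname{Var}Y\le r$. Equality holds when $A$ and $Y$ are uniform on the same two grades and always differ.

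**Unequal error costs.** Write $c_1=\ell(1,0)$ and $c_0=\ell(0,1)$. Relative to the product law, a coupling subtracts some $t$ from both diagonal entries and adds $t$ to both off-diagonal entries. Thus $u-r=(c_0+c_1)t$, and
$$t\le\sqrt{\mu(0)\nu(0)\mu(1)\nu(1)}\le\frac{r}{2\sqrt{c_0c_1}} .$$
Both bounds are attained when $\mu(1)=\nu(0)=p$, $c_1p^2=c_0(1-p)^2$, and $t=p(1-p)$.

**Metrics.** Draw $A'\sim\mu$ and $Y'\sim\nu$ independently of each other and of $(A,Y)$. The inequality $\ell(A,Y)\le\ell(A,Y')+\ell(A',Y')+\ell(A',Y)$ gives $u\le3r$.

For sharpness, take the normalized graph metric of $K_{n,n}$ minus a perfect matching, with $n\ge3$. Let $\mu$ and $\nu$ be uniform on its two sides, and couple them along the missing matching. Then $u/r=3/(1+2/n)\to3$. □
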